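# Convergence of the Iterates of the Frank-Wolfe Algorithm in Banach Spaces: A Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe algorithm drives the values of a smooth convex function to its minimum over any weakly compact convex subset $C$ of a Banach space, but its iterates may diverge. We determine the sets on which the iterates always converge. For any open loop stepsizes and $\dim C\ge3$, they converge weakly for every smooth convex objective if and only if $C$ is an ellipsoid, that is, a continuous affine image of a Hilbert ball. On an ellipsoid they converge in norm for every Fréchet differentiable convex objective, with no uniform continuity assumption on the derivative. Unless a solution is reached in finitely many steps, the limit is the solution nearest to the center. On any other set, and from any starting point, they diverge for some $C^\infty$ convex function of two linear functionals. In dimension two the corresponding condition is strict convexity. For the line minimization search, divergence occurs on every set of sufficiently large dimension, ellipsoids included.

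## 1. Introduction

The Frank-Wolfe algorithm (FWA) [6] is a projection-free method for the problem
$$\min_{x\in C}f(x).\tag{1.1}$$
Throughout, $C$ is a nonempty weakly compact convex subset of a real Banach space $X$, and $f:X\to\mathbb R$ is convex and Fréchet differentiable. We write $f^*$ for the optimal value and $S$ for the solution set. From $x_0\in C$, FWA computes
$$\bar x_k\in\arg\min_{x\in C}\langle f'(x_k),x\rangle,\qquad x_{k+1}=x_k+\gamma_k(\bar x_k-x_k).\tag{1.2}$$
If $x_k\in S$, then $x_k$ solves its own subproblem and we take $\bar x_k=x_k$. This excludes trivial divergence, such as for $f\equiv0$.

Under the *line minimization search*, $\gamma_k$ minimizes $f(x_k+\gamma(\bar x_k-x_k))$ over $\gamma\in[0,1]$. Under the *open loop rule* [5], the stepsizes are prescribed and satisfy
$$\gamma_k\in(0,1],\qquad\gamma_k\to0,\qquad\sum_k\gamma_k=\infty.\tag{1.3}$$
The usual choice is $\gamma_k=2/(k+2)$.

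Xu [18] proved that $f(x_k)\to f^*$ under both rules when $f'$ is uniformly continuous on $C$. He asked whether the whole sequence $\{x_k\}$ converges weakly. He obtained convergence under hypotheses that make the solution unique or the set of cluster points finite.

The gradient-projection algorithm gives some reason to expect a positive answer. In a Hilbert space, with a Lipschitz gradient and a small constant stepsize, it converges weakly whatever the shape of $C$, though not always in norm [17]. However, Bolte, Combettes and Pauwels [2], using the interpolation theory of [3], constructed smooth convex problems on particular planar sets for which the iterates of FWA diverge. Their examples do not tell us whether this can happen on a given feasible set. Curvature of $C$ is known to affect the rate at which the values converge (see [7, 14] for recent results). One might therefore expect strict or strong convexity of $C$ to rule out divergence.

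We show that the true condition is far more rigid. The contributions of this paper are the following.

- **Open loop rule.** If $\dim C\ge3$, the iterates converge weakly for every smooth convex $f$ if and only if $C$ is an ellipsoid (Theorem 4.5). On an ellipsoid the convergence is in norm, the limit is identified, and uniform continuity of $f'$ is unnecessary (Theorem 3.1). If $\dim C=2$ and all $\gamma_k<1$, the condition is strict convexity (Proposition 4.7).
- **Line minimization search.** There is an absolute constant $d_0$ such that the iterates can diverge on every set of dimension at least $d_0$ (Theorem 4.8). Without uniform continuity of $f'$, even the values can fail to converge to $f^*$ on the unit ball of $\ell^2$ (Example 3.2).

Thus Xu's question is answered for each infinite-dimensional feasible set under both rules. None of the counterexamples depends on how ties are broken.

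Section 2 collects the tools. Section 3 treats ellipsoids, Section 4 contains the divergence results, and Section 5 is a summary.

## 2. Preliminaries

The dimension of $C$ is that of its affine hull. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$. A *convex body* in $\mathbb R^d$ is a compact convex set with nonempty interior.

**Definition 2.1.** The set $C$ is an *ellipsoid* if $C=c+T(B_H)$, where $c\in X$, $B_H$ is the closed unit ball of a Hilbert space $H$, and $T:H\to X$ is bounded, linear and injective. In this case $x^\dagger$ denotes the unique point of $S$ that minimizes $\|T^{-1}(x-c)\|_H$.

A *test function* is a function $f=F\circ A$, where $A:X\to\mathbb R^d$ is continuous and affine and $F\in C^\infty(\mathbb R^d)$ is convex.

The derivative of a test function is Lipschitz on bounded sets, so the convergence theorems of [18] for the values apply to it. Recall also that a Fréchet differentiable convex function has a norm continuous derivative [13].

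**Lemma 2.2** ([16])**.** *Assume (1.3). If $\alpha_k\ge0$, $\alpha_{k+1}\le(1-\gamma_k)\alpha_k+\gamma_k\varepsilon_k$ and $\limsup_k\varepsilon_k\le0$, then $\alpha_k\to0$.*

We also use the time shifts familiar from stochastic approximation [1]. Assume (1.3). Let $\{x_k\}$ and $\{v_k\}$ be bounded sequences in a Hilbert space with $x_{k+1}=x_k+\gamma_k(v_k-x_k)$. Put $t_k=\sum_{i<k}\gamma_i$, and put $\kappa(t)=k$ for $t\in[t_k,t_{k+1})$. The piecewise affine curve with $x(t_k)=x_k$ is Lipschitz and satisfies
$$x'(t)=v_{\kappa(t)}-x_{\kappa(t)}\ \text{ a.e.},\qquad\|x(t)-x_{\kappa(t)}\|\to0\quad(t\to\infty).\tag{2.1}$$

**Lemma 2.3.** *Every increasing sequence of indices has a subsequence $\{k_n\}$ such that $x(t_{k_n}+t)\rightharpoonup\xi(t)$ for every $t\le0$, where $\xi$ is a bounded Lipschitz curve on $(-\infty,0]$.*

*Proof.* A diagonal argument gives weak convergence for rational $t$. The common Lipschitz constant extends the convergence to all $t$ and passes to the limit. ∎

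The next lemma produces smooth convex functions with prescribed gradient directions. Its proof uses the standard regularized maximum [4].

**Lemma 2.4.** *Let $q_1,q_2,\dots$ be $C^\infty$ convex functions on $\mathbb R^d$ that tend to $0$ uniformly on bounded sets. Suppose the points $y_k$ and indices $i(k)$ satisfy:*

*(a) $q_{i(k)}(y_k)>0$, and $q_{i(k)}(y_k)>q_i(y_k)$ for all $i\ne i(k)$;*

*(b) $\limsup_{k}q_i(y_k)<0$ for each $i$.*

*Then there is a convex $F\in C^\infty(\mathbb R^d)$ such that $F=\theta_k\circ q_{i(k)}$ near each $y_k$, where $\theta_k$ is smooth and $\theta_k'>0$ on $(0,\infty)$.*

*Proof.* For $i\ne i(k)$ put $\Delta_{ki}=q_{i(k)}(y_k)-q_i(y_k)$. By (a) and $q_i\to0$, we have $\Delta_k:=\inf_{i\ne i(k)}\Delta_{ki}>0$. By (a) and (b), each $i$ equals $i(k)$ for only finitely many $k$, and $\Delta_{ki}$ is bounded away from $0$ over the remaining $k$. Hence we can choose $\varepsilon_i\in(0,1/i)$ with
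$$3\varepsilon_i<\Delta_k\ \text{ if }i(k)=i,\qquad3\varepsilon_i<\Delta_{ki}\ \text{ if }i(k)\ne i.$$
Let $\zeta_i$ be independent random variables with an even $C^\infty$ density supported in $[-1,1]$, and set
$$\Psi(y)=\sup_i\,\big(q_i(y)+\varepsilon_i\zeta_i\big).$$
At $y_k$ the term $i(k)$ exceeds all others by at least $\Delta_k/3$. By equicontinuity it is the largest term on a nonrandom neighborhood of $y_k$.

Fix a convex $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. The function $F_n=\mathbb E\,\theta(\Psi-1/n)$ is convex. On a bounded set, only finitely many terms of $\Psi$ can exceed $1/n$. There $F_n$ is a mollified continuous function of finitely many $q_i$, so $F_n\in C^\infty$.

Take $F=\sum_nb_nF_n$, with $b_n\in(0,2^{-n})$ so small that the $C^n$ norm of $b_nF_n$ on $\{|y|\le n\}$ is at most $2^{-n}$. The conclusion holds with $\theta_k(s)=\sum_nb_n\mathbb E\,\theta(s+\varepsilon_{i(k)}\zeta_1-1/n)$. ∎

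**Corollary 2.5.** *Let $\{y_k\}\subset\mathbb R^d$ be bounded, and suppose $\sup_{i>k}\langle u_k,y_i-y_k\rangle<0$ for each $k$. Then there is a convex $F\in C^\infty(\mathbb R^d)$ such that, for each $k$, the gradient $\nabla F(y_k)$ is a positive multiple of $u_k$, and $y_k$ is the unique minimizer of $F$ on $y_k+u_k^\perp$.*

*Proof.* Denote the supremum by $-3\delta_k$. Choose $\eta_k>0$ with $\eta_k|y_i-y_k|^2\le\delta_k$ for all $i$, and put
$$q_k(y)=c_k\big(\langle u_k,y-y_k\rangle+\delta_k+\eta_k|y-y_k|^2\big).$$
Then $q_k(y_k)=c_k\delta_k$, and $q_k(y_i)\le-c_k\delta_k$ for $i>k$. Choose $c_k>0$ successively so small that $q_k(y_i)<q_i(y_i)$ for $i<k$ and $q_k\to0$ uniformly on bounded sets. Apply Lemma 2.4 with $i(k)=k$. On the hyperplane, $y_k$ is a strict local minimizer of $F$, hence the only minimizer. ∎

Finally, we need three classical facts.

**(F1)** (Kakutani [9].) A three-dimensional real normed space is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.

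**(F2)** (Alexandrov; see [15, Theorem 13.51].) Let $h:\mathbb R^d\to\mathbb R$ be convex. At almost every $m$, $h$ is differentiable and there is a matrix $M$ such that
$$\nabla h(m')=\nabla h(m)+M(m'-m)+o(|m'-m|)$$
as $m'\to m$ through points of differentiability.

**(F3)** (Dvoretzky's theorem for projections; see [10, 12].) For each $\varepsilon>0$ there is $d_0$ such that every $C$ with $\dim C\ge d_0$ has a continuous affine image $K\subset\mathbb R^5$ with $(1-\varepsilon)B\subset K\subset(1+\varepsilon)B$. Here $B$ is the Euclidean unit ball.

Symmetry of $C$ is not needed in (F3). Dvoretzky's theorem, applied to the width norm, gives an image of large dimension that contains $0$ and has all widths in $[2-\varepsilon,2+\varepsilon]$. By concentration of measure, its support function oscillates by at most $\varepsilon$ on the unit sphere of some five-dimensional subspace. Projecting onto that subspace gives $K$.

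## 3. Convergence of Iterates on Ellipsoids

### 3.1 Stepsizes by Open Loop Rule

**Theorem 3.1.** *Let $C$ be an ellipsoid, let $f$ be convex and Fréchet differentiable, and assume (1.3). Then either FWA reaches a point of $S$ in finitely many steps, or $x_k\to x^\dagger$ in norm.*

The function $f$ need not even be bounded on $C$. The main point is that the iterates are relatively norm compact. The last step is the usual argument for Halpern's iteration [8, 16], with the center of $C$ as anchor.

*Proof.* Replacing $f$ by $z\mapsto f(c+Tz)$, we may assume $X=H$ and $C=B_H$. Suppose no iterate lies in $S$. Then $g_k:=f'(x_k)\ne0$, and with $u_k=g_k/\|g_k\|$ we have
$$x_{k+1}=(1-\gamma_k)x_k-\gamma_ku_k.$$

*Step 1: if $x_{j_n}\rightharpoonup x$, then*
$$\liminf_n\,\langle u_{j_n},x_{j_n}-x\rangle\ge0.\tag{3.1}$$
Convexity gives
$$\langle u_{j_n},x_{j_n}-x\rangle\ge\frac{f(x_{j_n})-f(x)}{\|g_{j_n}\|}.$$
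After passing to a subsequence that realizes the lower limit, we may assume that $\|g_{j_n}\|$ is bounded away from $0$ or tends to $0$. In the first case, (3.1) follows from the weak lower semicontinuity of $f$. In the second case, $f(x_{j_n})-f^*\le2\|g_{j_n}\|\to0$. Hence $x\in S$, and the numerator is nonnegative for every $n$.

*Step 2: $\{x_k\}$ is relatively norm compact.* Given any subsequence, take $\{k_n\}$ and $\xi$ from Lemma 2.3. Being a Lipschitz curve in a Hilbert space, $\xi$ is differentiable almost everywhere. Put
$$y_n(t)=x(t_{k_n}+t)-\xi(t),\qquad w_n(t)=u_{\kappa(t_{k_n}+t)}.$$
Fix $s>0$. By (2.1), for large $n$ and almost every $t\in[-s,0]$,
$$y_n'+y_n=-w_n-(\xi'+\xi)+r_n,$$
where $r_n\to0$ uniformly. Take the inner product with $2e^{2t}y_n$ and integrate:
$$\|y_n(0)\|^2=e^{-2s}\|y_n(-s)\|^2-2\int_{-s}^0e^{2t}\langle w_n+\xi'+\xi-r_n,\,y_n\rangle\,dt.$$
The integrands are uniformly bounded. For each $t$ we have $y_n(t)\rightharpoonup0$. By (2.1) and (3.1) we also have $\liminf_n\langle w_n(t),y_n(t)\rangle\ge0$. Fatou's lemma yields
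$$\limsup_n\|y_n(0)\|^2\le4e^{-2s}.$$
Since $s$ is arbitrary, $x_{k_n}\to\xi(0)$ in norm.

*Step 3: $f(x_k)\to f^*$.* The map $f'$ is uniformly continuous on the compact closure of $\{x_k\}$, so $\|g_{k+1}-g_k\|\to0$. By convexity and the choice of $\bar x_k$,
$$f(x_{k+1})-f(x_k)\le\gamma_k\langle g_{k+1},\bar x_k-x_k\rangle\le-\gamma_k(f(x_k)-f^*)+2\gamma_k\|g_{k+1}-g_k\|.$$
Lemma 2.2 gives $f(x_k)\to f^*$. Thus all cluster points of $\{x_k\}$ lie in $S$.

*Step 4: $x_k\to x^\dagger$.* Since $f(x^\dagger)\le f(x_k)$, we have $\langle u_k,x_k-x^\dagger\rangle\ge0$. Squaring the identity
$$x_{k+1}-x^\dagger=(1-\gamma_k)(x_k-x^\dagger)-\gamma_k(u_k+x^\dagger)$$
therefore gives
$$\|x_{k+1}-x^\dagger\|^2\le(1-\gamma_k)\|x_k-x^\dagger\|^2+\gamma_k\big[4\gamma_k-2(1-\gamma_k)\langle x^\dagger,x_k-x^\dagger\rangle\big].$$
As $x^\dagger$ is the projection of $0$ onto $S$, we have $\langle x^\dagger,x-x^\dagger\rangle\ge0$ for $x\in S$. By Steps 2 and 3, the bracket has nonpositive upper limit. Lemma 2.2 completes the proof. ∎

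### 3.2 Stepsizes by Line Minimization Search

Theorem 3.1 has no analogue for the line minimization search, even for the values.

**Example 3.2.** Let $C$ be the unit ball of $\ell^2$, with orthonormal basis $\{e_k\}_{k\ge0}$. Put
$$x_k=\frac{2e_k+e_{k+1}}{\sqrt{41}},\qquad v_k=\frac{-4e_k+4e_{k+1}+3e_{k+2}}{\sqrt{41}}.$$
Then $\|v_k\|=1$ and $x_{k+1}=x_k+\frac13(v_k-x_k)$. The functional $\ell_k=-41\langle v_k,\cdot\rangle$ equals $4$ at $x_{k-1}$ and $x_k$, and is nonpositive at every other $x_i$. With $\zeta_k$ as in Lemma 2.4, define
$$q_k(x)=\ell_k(x)+2^{-k}(1+\|x-x_k\|^2),\qquad f(x)=\mathbb E\max\Big\{2,\ \sup_k\big(q_k(x)+2^{-k-2}\zeta_k\big)\Big\}.$$
The $q_k$ tend to $0$ pointwise and are equi-Lipschitz on bounded sets. So only finitely many terms matter near any point. Thus $f$ is convex, of class $C^\infty$, and Lipschitz on bounded sets.

We have
$$q_k(x_k)-q_{k+1}(x_k)=\tfrac{35}{82}\,2^{-k}>2^{-k-2}+2^{-k-3},$$
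and all terms other than these two are at most $2$ at $x_k$. Hence $f=q_k$ near $x_k$. It follows that $f'(x_k)=-41v_k$, so $\bar x_k=v_k$. Moreover, $\ell_{k+1}$ is constant on $[x_k,v_k]$, so $x_{k+1}$ is the unique minimizer of $f$ on this segment.

Therefore $\{x_k\}$ is the sequence generated by the line minimization search. But $f(x_k)>4$ for all $k$, whereas $f^*=f(0)=2$.

## 4. Divergence of Iterates

### 4.1 Sets That Are Not Ellipsoids

**Lemma 4.1.** *If $\dim C\ge3$ and $C$ is not an ellipsoid, then there is a bounded linear map $A:X\to\mathbb R^3$ such that $A(C)$ is a convex body that is not an ellipsoid.*

*Proof.* Suppose not. For $\phi\in X^*$ put
$$h(\phi)=\max_C\phi,\qquad b(\phi)=\tfrac12\big(h(\phi)-h(-\phi)\big),\qquad r(\phi)=\tfrac12\big(h(\phi)+h(-\phi)\big).$$
Modulo functionals that are constant on $C$, any two functionals lie in the span of three functionals that map $C$ onto a convex body in $\mathbb R^3$. That body is an ellipsoid. Hence $b$ is linear and the seminorm $r$ satisfies the parallelogram law.

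The set $C$ is weak* compact in $X^{**}$ and $b\le h$. By separation, $b$ is a point $c\in C$.

Let $H$ be the Hilbert space obtained by completing $(X^*,r)$ modulo the kernel of $r$, and let $J:X^*\to H$ be the canonical map. Then $T=J^*:H\to X^{**}$ is bounded and injective. The sets $T(B_H)$ and $C-c$ are convex and weak* compact, and both have support function $r$. So they coincide. In particular $T$ takes values in $X$, and $C$ is an ellipsoid, a contradiction. ∎

The next lemma is a form of the Blaschke–Marchaud characterization of ellipsoids by planar shadow boundaries [11]. We derive the version we need from (F1).

**Lemma 4.2.** *Let $K\subset\mathbb R^3$ be a convex body that is not an ellipsoid. There are a two-dimensional subspace $E$ and a dense subset $D=-D$ of its unit circle such that:*

*(i) for each $u\in D$, the function $\langle u,\cdot\rangle$ has a unique minimizer $v(u)$ on $K$;*

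*(ii) $v(D)$ is not contained in an affine plane.*

*Proof.* The support function of $K$ is differentiable almost everywhere. By Fubini's theorem, for almost every $E$, the set $D_E$ of unit vectors $u\in E$ for which both $u$ and $-u$ have unique minimizers is dense in the circle. Suppose that $v(D_E)$ is planar for every such $E$.

The orthogonal projections of $v(D_E)$ and $K$ onto $E$ have the same closed convex hull. So the plane containing $v(D_E)$ is a graph over $E$, and the affine projection $P$ onto this plane along $E^\perp$ maps $K$ into $K$. Affine maps of $K$ into itself form a compact set. Taking limits, we obtain:

(∗) Along every direction there is an affine projection $P$ onto a plane with $P(K)\subset K$.

The linear part $L$ of such a projection maps $K-K$ into itself. Its adjoint is a projection onto $(\ker L)^\perp$, and has norm one for the norm given by the support function of $K-K$. By (F1) this norm is Euclidean. Property (∗) is invariant under linear changes of coordinates, so we may assume that $K-K$ is the unit ball.

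Now every unit vector $u$ has a unique minimizer $v(u)$, and $v(-u)-v(u)=u$. Let $E$ be any two-dimensional subspace, and take $P$ along $E^\perp$. For a unit vector $u\in E$, the point $Pv(u)\in K$ also minimizes $\langle u,\cdot\rangle$, so $Pv(u)=v(u)$. It follows that $Lu=u$, so $L$ has range $E$. Consequently $v(u)-v(u')\in E$ for all unit vectors $u,u'\in E$.

This says that any two nonparallel lines of the form $v(u)+\mathbb Ru$ meet. Three pairwise meeting lines with independent directions are concurrent. So the three lines with coordinate directions have a common point, which we take as origin. Every other line has a direction independent of two coordinate directions, so it passes through the origin as well.

The gradient of the support function of $K$ is therefore radial. The support function is constant on the sphere, and $K$ is a ball, a contradiction. ∎

Fix $K,E,D$ as in Lemma 4.2. Write $\mathbb R^3=E\times\mathbb R$, and let $a(u)$ be the $E$-component of $v(u)$. The map $v$ is continuous on $D$, and $a(u)=a(u')$ implies $v(u)=v(u')$. Each $a(u)$ is an extreme point of the projection of $K$, so no three distinct points $a(u)$ are collinear.

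**Lemma 4.3.** *There are triples $U_1,U_2\subset D$, affine functions $\lambda_1,\lambda_2:E\to\mathbb R$ and a nonempty open set $O\subset E$ such that $\lambda_1\ne\lambda_2$ at every point of $O$ and, for $r=1,2$:*

- *$U_r$ positively spans $E$;*
- *$O\subset\operatorname{conv}a(U_r)$;*
- *$v(U_r)$ lies on the graph of $\lambda_r$.*

*Proof.* For $u,u'\in D$ with $a(u')\ne a(\pm u)$, let $\Delta(u,u')$ be the open triangle with vertices $a(u),a(-u),a(u')$. Attach to it the plane through $v(u),v(-u),v(u')$. We claim that some two overlapping triangles have different planes.

Suppose not. Fix $u$, and let $\Lambda$ be the line through $a(u)$ and $a(-u)$. The triangles $\Delta(u,u')$ on one side of $\Lambda$ overlap pairwise, so they share a plane. Since $v(D)$ is not planar, both sides occur and their planes differ.

Choose $u'\in D$ so close to a normal of $\Lambda$ that $a(u')$ and $a(-u')$ lie strictly on opposite sides of $\Lambda$. Then $a(u),a(u'),a(-u),a(-u')$ are consecutive vertices of a convex quadrilateral. The triangle $\Delta(u',u)$ overlaps both $\Delta(u,u')$ and $\Delta(u,-u')$, so the two planes coincide. This contradiction proves the claim.

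Take two such triangles and a common point above which their planes have different heights. In each triple $(u,-u,u')$, replace $\pm u$ by elements of $D$ sufficiently close to the directions of $\pm u-\varepsilon u'$. The new triples positively span $E$. For small $\varepsilon>0$, continuity of $v$ keeps the chosen point inside both triangles and keeps the two heights different. Let $O$ be a small neighborhood of that point. ∎

### 4.2 Stepsizes by Open Loop Rule

We will construct an objective that depends only on the $E$-component. That component of the iterates will converge to a point of $O$. The algorithm will use $U_1$ and $U_2$ on alternating scales, so the remaining coordinate will oscillate.

Fix stepsizes satisfying (1.3) and a starting point $(y_0,z_0)\in K$. Put $U=U_1\cup U_2$ and consider orbits
$$(y_{k+1},z_{k+1})=(1-\gamma_k)(y_k,z_k)+\gamma_kv(u_k),\qquad u_k\in U.\tag{4.1}$$
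The set $Y$ of all points $y_k$ of all such orbits is countable. Choose $o\in O$ with $\langle u-u',y-o\rangle\ne0$ for all $y\in Y$ and all distinct $u,u'\in U$. Translate so that $o=0$. Then $0\notin Y$. Define
$$G_r(y)=\max_{u\in U_r}\langle u,y\rangle,\qquad r=1,2.$$
These functions are positive away from $0$. At each point of $Y$, each maximum is attained by exactly one $u$.

FWA can stall on a nonsmooth function, as in Nesterov's example recalled in [18]. The next lemma shows that this does not happen for the functions we need.

**Lemma 4.4.** *Let $\Phi:E\to\mathbb R$ be convex, with $\Phi(y)>\Phi(0)=0$ for $y\ne0$. Suppose that near each $y\ne0$, $\Phi$ is the maximum of finitely many functions $c(G_r-\tau)$ with $c>0$, $\tau\in\mathbb R$ and $r\in\{1,2\}$. If in (4.1) a positive multiple of $u_k$ belongs to $\partial\Phi(y_k)$ for every $k$, then $y_k\to0$.*

*Proof.* For $y\ne0$, let $N(y)$ be the set of unit vectors that have a positive multiple in $\partial\Phi(y)$. We first show that
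$$\text{some }g\in\partial\Phi(y)\text{ satisfies }\langle g,a(u)\rangle\le0\text{ for all }u\in U\cap N(y).\tag{4.2}$$

Choose $r$ with $G_r(y)=\min\{G_1(y),G_2(y)\}$. The set $\partial\Phi(y)$ is the convex hull of positive multiples of vectors of $U$ that attain $G_1(y)$ or $G_2(y)$. These vectors lie in the arc
$$\{u:|u|=1,\ \langle u,y\rangle\ge G_r(y)\}.$$
This arc is shorter than a half circle and has no point of $U_r$ in its interior. Hence $N(y)$ is a closed arc with endpoints $\alpha,\beta\in U$, possibly equal, and it has no point of $U_r$ in its interior.

Since $\langle\alpha,a(\alpha)-a(\beta)\rangle\le0\le\langle\beta,a(\alpha)-a(\beta)\rangle$, there is $\chi\in N(y)$ with
$$\langle\chi,a(\alpha)\rangle=\langle\chi,a(\beta)\rangle=:\mu.$$
As $u\in D$ moves from $\chi$ to $-\chi$ along either half circle, $\langle\chi,a(u)\rangle$ is nondecreasing. Indeed, if $u$ strictly precedes $u'\ne-\chi$, then $u=s\chi+tu'$ with $s>0$ and $t\ge0$, and
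$$0\ge\langle u,a(u)-a(u')\rangle\ge s\langle\chi,a(u)-a(u')\rangle.$$
The case $u'=-\chi$ is immediate.

It follows that $\langle\chi,a(u)\rangle\le\mu$ for $u\in U\cap N(y)$, while $\langle\chi,a(u)\rangle\ge\mu$ for $u\in U_r$. Because $0\in\operatorname{conv}a(U_r)$, we have $\mu\le0$. This proves (4.2).

By Lemma 2.3, each cluster point of $\{y_k\}$ equals $\xi(0)$ for a limit curve $\xi$. In finite dimensions the convergence to $\xi$ is locally uniform. Let $t<0$ be a point at which both $\xi$ and $\Phi\circ\xi$ are differentiable, and suppose $\xi(t)\ne0$.

The map $\partial\Phi$ is locally bounded and has closed graph, and $0\notin\partial\Phi(\xi(t))$. As $U$ is finite, $U\cap N(y)\subset N(\xi(t))$ for all $y$ near $\xi(t)$. Integrate (2.1) over a short interval around $t$, pass to the limit, and let the interval shrink. This gives
$$\xi'(t)+\xi(t)\in\operatorname{conv}a\big(U\cap N(\xi(t))\big).$$
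Take $g$ from (4.2) at $\xi(t)$. The function $s\mapsto\Phi(\xi(s))-\langle g,\xi(s)\rangle$ is minimal at $s=t$, so
$$(\Phi\circ\xi)'(t)=\langle g,\xi'(t)\rangle\le-\langle g,\xi(t)\rangle\le-\Phi(\xi(t)).$$
If instead $\xi(t)=0$, then $(\Phi\circ\xi)'(t)=0=-\Phi(\xi(t))$.

Thus $e^t\Phi(\xi(t))$ is nonincreasing. It is nonnegative and tends to $0$ as $t\to-\infty$, so it vanishes identically. Hence $\xi(0)=0$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $\dim C\ge3$. Fix $x_0\in C$ and stepsizes satisfying (1.3). The following are equivalent.*

*(i) $C$ is an ellipsoid.*

*(ii) For every Fréchet differentiable convex $f$, every sequence generated by FWA converges in norm.*

*(iii) For every test function $f$, some sequence generated by FWA converges weakly.*

*If (i) fails, then (iii) fails for a test function that depends on only two linear functionals.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose (i) fails. Take $A$ from Lemma 4.1, and apply the preceding construction to $K=A(C)$ and $(y_0,z_0)=Ax_0$. We absorb the translation by $o$ into $A$, which is now affine. Extend $G_j,U_j,\lambda_j$ to all $j\ge1$ with period two.

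*Step 1: finite stages.* Starting from $c_1=1$, we choose positive numbers $c_j,\tau_j$ inductively and consider
$$\Phi_j=\max\{c_1(G_1-\tau_1),\dots,c_{j-1}(G_{j-1}-\tau_{j-1}),\ c_jG_j\}.$$
We require the $j$ functions in this maximum to take pairwise distinct values at each point of $Y$. Then $\Phi_j$ is differentiable at each point of $Y$, and its gradient is a positive multiple of an element of $U$. Taking that element as $u_k$ defines an orbit (4.1).

By Lemma 4.4, $y_k\to0$ along this orbit. Near $0$ we have $\Phi_j=c_jG_j$. Hence $u_k\in U_j$ for large $k$, and then
$$z_{k+1}-\lambda_j(y_{k+1})=(1-\gamma_k)\big(z_k-\lambda_j(y_k)\big).$$
It follows that $z_k\to\lambda_j(0)$. With $k_0=0$, choose $k_j>k_{j-1}$ such that
$$|z_{k_j}-\lambda_j(0)|<1/j.\tag{4.3}$$

At each of $y_0,\dots,y_{k_j}$, the maximum defining $\Phi_j$ is positive and is attained by one index only. Choose $\tau_j,c_{j+1}\in(0,1/j)$ so small that the same indices attain the maximum defining $\Phi_{j+1}$ at these points. The distinctness requirement excludes only countably many values of $\tau_j$, and then only countably many of $c_{j+1}$, so it can be maintained. The orbits of $\Phi_j$ and $\Phi_{j+1}$ agree up to time $k_j$.

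*Step 2: the limit.* These orbits stabilize to a single orbit (4.1) that satisfies (4.3) for every $j$. Put
$$\Phi=\sup_{j\ge1}c_j(G_j-\tau_j).$$
Since $c_j,\tau_j\to0$, we have $\Phi(0)=0$. For the same reason, near each $y\ne0$ the supremum is positive and reduces to a finite maximum.

Enumerate the affine functions $c_j(\langle u,\cdot\rangle-\tau_j)$, for $j\ge1$ and $u\in U_j$, as $q_1,q_2,\dots$. By construction, at each $y_k$ exactly one of them is largest. Its value there is positive, and its gradient is a positive multiple of $u_k$. Lemma 4.4, applied to $\Phi$, gives $y_k\to0$. Hence $q_i(y_k)\to q_i(0)<0$ for every $i$.

*Step 3: smoothing.* Lemma 2.4 provides a convex $F\in C^\infty(E)$ such that $\nabla F(y_k)$ is a positive multiple of $u_k$ for every $k$. Let $f(x)$ be the value of $F$ at the $E$-component of $Ax$.

If $Ax_k=(y_k,z_k)$, then every solution $\bar x_k$ of the linear subproblem satisfies $A\bar x_k=v(u_k)$. By induction, every sequence generated by FWA satisfies $Ax_k=(y_k,z_k)$ for all $k$. By (4.3), $\{z_k\}$ has the two distinct cluster points $\lambda_1(0)$ and $\lambda_2(0)$. So $\{x_k\}$ does not converge weakly. ∎

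**Remark 4.6.** Divergence thus occurs on every polytope of dimension at least three. It also occurs on smooth strongly convex bodies arbitrarily close to the Euclidean ball of $\mathbb R^3$. For unit balls, Theorem 4.5 says that a reflexive space of dimension at least three is isometric to a Hilbert space if and only if open loop FWA on its unit ball converges weakly for every test function.

The plane behaves differently.

**Proposition 4.7.** *Let $\dim C=2$, and assume (1.3) with all $\gamma_k<1$. The iterates converge for every differentiable convex $f$ and every $x_0\in C$ if and only if the relative boundary of $C$ contains no segment.*

*Proof.* We may assume $X=\mathbb R^2$.

*Necessity.* Suppose the boundary contains a segment. Choose coordinates $(s,\eta)$ in which $\eta\ge0$ on $C$ and $C\cap\{\eta=0\}=[-1,1]\times\{0\}$. Start with $\eta_0>0$.

At $x_k=(s_k,\eta_k)$, take $u_k=(\mp\rho_k,1)$ with $0<\rho_k\operatorname{diam}C<\gamma_k\eta_k/2$. By avoiding countably many values of $\rho_k$, we ensure that $\langle u_k,\cdot\rangle$ has a unique minimizer $\bar x_k$ on $C$. Comparison with $(\pm1,0)$ shows that $\bar x_k$ satisfies $\pm s\ge1$ and $\eta\le\eta_k/2$. Hence $0<\eta_{k+1}\le(1-\gamma_k/2)\eta_k$, and so
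$$\sup_{i>k}\langle u_k,x_i-x_k\rangle<0.$$
Use the upper signs until $s_k>1/2$, then the lower signs until $s_k<-1/2$, and repeat. By Corollary 2.5, this divergent sequence is generated by FWA for a test function.

*Sufficiency.* Let $C$ be strictly convex. The minimizer $a(u)$ of $\langle u,\cdot\rangle$ on $C$ then depends continuously on $u\ne0$. Suppose $\{x_k\}$ diverges, so that no iterate lies in $S$. Its cluster set $\Omega$ is connected, has more than one point, and lies in $S$ by [18].

By strict convexity, $S$ meets $\operatorname{int}C$. Hence $S=Z\cap C$, where $Z$ is the set of unconstrained minimizers of $f$. Along a subsequence converging to $x\in\Omega$, every limit of the normalized gradients is an outer normal of $Z$ at $x$.

Suppose $Z$ has interior points. Then $\Omega$ is an uncountable subset of $\partial Z$, so $Z$ has a unique unit normal $n$ at some $x\in\Omega$. Since $C$ meets $\operatorname{int}Z$, we have $\langle n,a(n)-x\rangle<0$. Thus, for a small closed ball $B'$ around $a(n)$ and all small $t>0$,
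$$x+t(B'-x)\subset\operatorname{int}Z.$$
Whenever $x_k$ is near $x$, we have $\bar x_k\in B'$. By (1.3), a sufficiently late and close visit to $x$ is followed by an iterate in $Z$, a contradiction.

Otherwise $Z$ lies on a line with unit normal $n$, and $\Omega$ is a segment. Let $\ell$ be a nonzero affine function vanishing at $a(n)$ and $a(-n)$. It is injective on that line. After changing its sign if necessary, choose $x$ in the relative interior of $\Omega$ with $\ell(x)>0$.

For $x_k$ near $x$, the point $\bar x_k$ is near $a(n)$ or $a(-n)$, so $\ell(x_{k+1})<\ell(x_k)$. But $\ell(x_k)$ crosses the level $\ell(x)$ upward infinitely often, and $x_k\to x$ along these crossings. This is again a contradiction. ∎

### 4.3 Stepsizes by Line Minimization Search

Bolte and Pauwels [3] made steepest descent with exact line search spiral toward a polygon. We construct a five-cycle for FWA that persists under perturbation of the feasible set, and transfer it to an arbitrary set by (F3).

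**Theorem 4.8.** *There is an absolute constant $d_0$ with the following property. If $d_0\le\dim C\le\infty$, then there are a test function $f$ and a point $x_0\in C$ such that no sequence generated by FWA with the line minimization search converges weakly.*

*Proof. Step 1: a cycle on the ball.* Let $b_j\in\mathbb R^5$, $j\in\mathbb Z/5$, be unit vectors with
$$\langle b_j,b_{j\pm1}\rangle=0,\qquad\langle b_j,b_{j\pm2}\rangle=-\tfrac1{12}.$$
They exist and form a basis, because this Gram matrix is strictly diagonally dominant. Let $\{p_j\}$ be the 5-periodic solution of $p_{j+1}=(p_j+b_j)/2$. The corresponding scalar recursion shows that
$$12\langle b_j,p_{j+i}\rangle=0,\,6,\,3,\,1,\,0\qquad\text{for }i=0,1,2,3,4.\tag{4.4}$$

For bounded data $(m_k,v_k)_{k\in\mathbb Z}$, consider the following system in the bounded unknowns $(y_k,\gamma_k)_{k\in\mathbb Z}$:
$$y_{k+1}=y_k+\gamma_k(v_k-y_k),\qquad\langle m_{k+1},v_k-y_k\rangle=0.\tag{4.5}$$
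For $m_k=v_k=b_k$, it has the solution $(p_k,1/2)$.

*Step 2: persistence.* Put $d_k=b_k-p_k=2(p_{k+1}-p_k)$. Up to sign, the linearization of (4.5) in the unknowns is
$$(\xi,\eta)\mapsto\big(\xi_{k+1}-\tfrac12\xi_k-\eta_kd_k,\ \langle b_{k+1},\xi_k\rangle\big)_{k\in\mathbb Z}.$$
The first component can be solved uniquely for a bounded $\xi$. Eliminating $\xi$ leaves the operator
$$\eta\mapsto\Big(\sum_{i\ge1}2^{1-i}\langle b_{k+1},d_{k-i}\rangle\,\eta_{k-i}\Big)_{k\in\mathbb Z}$$
on $\ell^\infty(\mathbb Z)$. By (4.4), the numbers $6\langle b_{k+1},d_{k-i}\rangle$ for $i=1,2,\dots$ repeat the pattern $-1,-2,-3,6,0$. So the operator is a rational function of the shift, with symbol
$$-\frac{\mu(1-\mu)(1+3\mu+6\mu^2)}{3(1-\mu^5)},$$
where $\mu$ stands for one half of the shift. The roots of the quadratic factor have modulus $1/\sqrt6$. Thus the symbol has no zero or pole on $|\mu|=1/2$, and the linearization is invertible.

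By the implicit function theorem, there is a closed ball $W$ around $(p_k,1/2)$ in the supremum norm with the following property. For data uniformly close to $(b_k,b_k)$, the system (4.5) has exactly one solution in $W$, and this solution depends continuously on the data.

By uniqueness, 5-periodic data have a 5-periodic solution. If the data are asymptotic to 5-periodic data as $k\to+\infty$, then the solution is asymptotic to the periodic solution. Indeed, every pointwise limit of its shifts by $5n$, $n\to\infty$, lies in $W$ and solves the periodic system.

*Step 3: a cycle on an image of $C$.* Take $K=A(C)\subset\mathbb R^5$ from (F3), with a sufficiently small absolute $\varepsilon$, and let $h$ be its support function. If $m$ is close to $b_j$, then every maximizer of $\langle m,\cdot\rangle$ on $K$ is close to $b_j$.

Choose $m_j^*$ close to $b_j$ at which (F2) holds for $h$, with matrices $M_j$. Put $v_j^*=\nabla h(m_j^*)$. Let $(y_j^*,\gamma_j^*)$ be the periodic solution for these data, and put
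$$e_j=v_{j-1}^*-y_{j-1}^*,\qquad w=M_0^\top m_1^*.$$

We can arrange that $e_0\notin\mathbb Rw$. Let $R$ be the orthogonal reflection in $\operatorname{span}\{b_0,b_1\}$. The vector $d_{-1}$ is not in this span, because $p_{-1}$ has five positive coordinates in the basis $\{b_j\}$. It is not orthogonal to the span either, because $\langle b_1,d_{-1}\rangle=-1/6$. Hence $d_{-1}$ and $Rd_{-1}$ are not parallel.

We may repeat the construction with $Rb_j$ in place of $b_j$, keeping $m_0^*$ and $m_1^*$, and hence $w$. The two resulting vectors $e_0$ are close to $d_{-1}$ and $Rd_{-1}$, so at most one of them lies in $\mathbb Rw$. We use a configuration with $e_0\notin\mathbb Rw$ and keep the notation $b_j,p_j$ for it.

*Step 4: a spiral.* For vectors $\psi_j$, $j\in\mathbb Z/5$, define
$$\sigma_j(y)=\langle\psi_j,v_{j-1}^*-y\rangle+2\langle m_j^*,M_{j-1}\psi_{j-1}\rangle.$$
We choose the $\psi_j$ so that
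$$\sigma_j(y_{j-1}^*)<0\quad\text{and}\quad\sigma_j(y_j^*)<0\qquad\text{for all }j.\tag{4.6}$$
At both points, $v_{j-1}^*-y$ is a positive multiple of $e_j$. Take any $\psi_j$ with $\langle\psi_j,e_j\rangle<0$, and with $\psi_0\perp w$, which is possible by Step 3. The second term of $\sigma_1$ then vanishes, whatever the length of $\psi_0$. So (4.6) holds for $j=1$. Multiplying $\psi_2,\psi_3,\psi_4,\psi_0$, in this order, by large positive numbers gives the other four cases.

Let $s_k=\rho2^{-k}$ with $\rho>0$ small. For $k\ge0$, choose a point $m_k$ of differentiability of $h$ within distance $s_k^2$ of $m_k^*+s_k\psi_k$. For $k<0$, put $m_k=m_k^*$. Set $v_k=\nabla h(m_k)$, and let $(y_k,\gamma_k)$ be the solution of (4.5).

By Step 2, $y_k-y_k^*\to0$ as $k\to+\infty$. Each $y_k$ lies in $K$: the solution is bounded and $\gamma_k\in[1/4,3/4]$, so $\operatorname{dist}(y_{k+1},K)\le\frac34\operatorname{dist}(y_k,K)$ for all $k\in\mathbb Z$.

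Put $\ell_k(y)=\langle m_k,v_{k-1}-y\rangle$. By (4.5), $\ell_k$ vanishes on the segment $[y_{k-1},v_{k-1}]$, which contains $y_k$. Since $s_{k-1}=2s_k$, (F2) gives, uniformly on $K$,
$$\ell_k(y)=\langle m_k^*,v_{k-1}^*-y\rangle+s_k\sigma_k(y)+o(s_k).\tag{4.7}$$
We claim that for all large $k$,
$$\sup_{i>k}\ell_k(y_i)<0.\tag{4.8}$$

If $i-k\equiv1,2$ or $3\pmod5$, then $\ell_k(y_i)$ is uniformly close to $\langle b_k,b_{k-1}-p_i\rangle$. By (4.4), this is at most $-1/12$.

Otherwise $i\in\{k'-1,k'\}$ for some $k'\equiv k\pmod5$ with $k'\ge k+5$. Then $\ell_{k'}(y_i)=0$, and (4.7) gives, uniformly in $i$,
$$\ell_k(y_i)=\ell_k(y_i)-\ell_{k'}(y_i)=(s_k-s_{k'})\sigma_k(y_i)+o(s_k).$$
By (4.6) and $y_i-y_i^*\to0$, this is at most $-cs_k$ for some $c>0$ and all large $k$. Thus (4.8) holds from some index $k_0$ on.

*Step 5: the objective.* We have $\ell_k(y_i)=\langle-m_k,y_i-y_k\rangle$. So Corollary 2.5 applies to $\{y_k\}_{k\ge k_0}$ with $u_k=-m_k$. Let $F$ be the resulting function.

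The linear subproblem for $F$ on $K$ at $y_k$ has the unique solution $v_k$. The segment $[y_k,v_k]$ lies in $y_{k+1}+m_{k+1}^\perp$, so $y_{k+1}$ is the unique minimizer of $F$ on it.

Put $f=F\circ A$, and choose $x_0\in C$ with $Ax_0=y_{k_0}$. Every sequence generated by FWA then satisfies $Ax_k=y_{k_0+k}$. This sequence approaches a nonconstant 5-cycle, so $\{x_k\}$ does not converge weakly. ∎

## 5. Conclusion

We have studied how convergence of the iterates of FWA depends on the feasible set. The results may be summarized as follows.

- Under the open loop rule, in dimension at least three, the iterates converge for all smooth convex objectives exactly on ellipsoids. In the plane, with stepsizes less than one, they do so exactly on strictly convex sets.
- On ellipsoids, open loop FWA converges in norm for every Fréchet differentiable convex objective. Unless it terminates, it selects the solution nearest to the center.
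- Under the line minimization search, no set of large or infinite dimension guarantees convergence of the iterates. For this rule, uniform continuity of $f'$ cannot be dropped from the convergence theorem for the values, even on a Hilbert ball.

We have not determined the least possible $d_0$ in Theorem 4.8.
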